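# Orbital MCMC at Any Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Orbital MCMC turns the trajectory of an optimizer into weighted samples. We ask whether the sampler can also inherit the optimizer's speed. Minimizing a nondegenerate potential $U$ to accuracy $1/\beta$ takes $O(\log\beta)$ steps, whereas recent guarantees for sampling a multimodal density $e^{-\beta U}$ are polynomial in $\beta$. We close this gap in every fixed dimension. First, orbits of the heavy-ball method give an exact kernel with $O(\log\beta)$ optimizer steps per iteration and a mixing time bounded uniformly in $\beta$ and in the starting point. This holds for arbitrary barriers and, with adapted friction, for curved manifolds of minima. We characterize the optimizers with this property, and gradient descent and Nesterov's method fail it. Second, we treat arbitrarily singular minima. For every polynomial potential we construct orbits of polylogarithmic size that all have nearly the same weight. They yield exact independent samples for every real-analytic potential on a cube at polylogarithmic cost in $\beta$.

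## 1 Introduction

Many targets in physics and statistics have the form $p_\beta(x)\propto e^{-\beta U(x)}$, where $\beta$ is an inverse temperature or a number of observations. As $\beta$ grows, the mass concentrates near the minimizers of $U$, and local chains slow down. Barriers take exponential time to cross (Holley et al., 1989). Manifolds of minimizers become thin curved ridges (Beskos et al., 2018). In mixture models and neural networks, the minimizers can form a singular set with no Gaussian approximation (Watanabe, 2009).

Neklyudov and Welling (2020) proposed sampling along the orbit of an optimizer, and suggested that optimization could inform the design of MCMC kernels. Rotskoff and Vanden-Eijnden (2019) and Thin et al. (2021) use such orbits for importance sampling. Related heating and cooling trajectories appear in Neal (2011) and Vishwanath and Tak (2024). These works establish the validity of their methods, but do not prove that the speed of the optimizer carries over.

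For multimodal potentials, the recent guarantees are polynomial in $\beta$. This is the case for sequential Monte Carlo (Han et al., 2025) and annealed importance sampling (Son, 2026b). For parallel and simulated tempering, Son (2026a) bounds the spectral gaps from below by powers 11 and 12 of the temperature.

We show that orbits reduce this dependence to a logarithm. Our first kernel runs momentum descent for $O(\log\beta)$ steps and has a spectral gap bounded below uniformly in $\beta$ (Section 3). We also determine which optimizers can replace it. Our second kernel uses one contraction per coordinate and needs no nondegeneracy (Section 4). It samples analytic potentials at polylogarithmic cost. For finitely smooth potentials it attains the minimax rate of global optimization in nearly linear time, which answers a question of Holzmüller and Bach (2023) in the real-number model.

For isolated nondegenerate minima, one can also locate the modes and fit Gaussians (Tjelmeland and Hegstad, 2001). In that case, our contribution is that the optimizer alone suffices. Gaussian fits do not cover curved ridges or singular minima, and the ridge sampler of Au et al. (2023) uses an explicit forward model and moves locally.

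Throughout, the dimension $d$ is fixed. The constants can grow exponentially with $d$, as expected for a problem that contains global optimization, and much faster in Section 4.

## 2 Background

### 2.1 Periodic orbital kernel

We extend the state to $z=(x,v)\in\mathbb R^{2d}$ and consider
$$
\mu_\beta(z)=e^{-\beta H(z)}/\mathcal Z_\beta,\qquad H(x,v)=U(x)+|v|^2/2 .
$$
For a diffeomorphism $f$, write $z_k=f^k(z_0)$ and $J_k(z)=|\det \partial f^k/\partial z|$.

Neklyudov and Welling make $f$ periodic by attaching an index $j\in\{0,\dots,T-1\}$. The extended map sends $(z_j,j)$ to $(z_{j+1},j+1)$, and sends the last point back to $(z_0,0)$. For any conditional law $p(j\mid z)$, the extended target is preserved by selecting $z_k$ with probability proportional to
$$
\mu_\beta(z_k)\,p(k\mid z_k)\,J_k(z_0). \tag{1}
$$

### 2.2 Switching between orbits

Resampling $v$ changes the orbit, but at low temperature it rarely changes the basin. We therefore also propose a fresh run of the optimizer, started from a positive density $q$. This construction is due to Thin et al. (2021), and we use its Metropolis form.

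The $j$-th iterate of a fresh run has density $q_j(z)=q(f^{-j}z)/J_j(f^{-j}z)$. Define
$$
N(z)=\sum_{j=0}^{T-1}q_j(z),\qquad W_\beta(z_0)=\sum_{k=0}^{T-1}\frac{\mu_\beta(z_k)}{N(z_k)} . \tag{2}
$$
With $p(j\mid z)=q_j(z)/N(z)$, the weight (1) equals $q(z_0)\mu_\beta(z_k)/N(z_k)$.

**Algorithm 1** (one iteration from $x$).

1. Sample $v\sim\mathcal N(0,\beta^{-1}I)$ and put $z=(x,v)$.
2. Sample $j$ with probability $q_j(z)/N(z)$ and put $z_0=f^{-j}(z)$.
3. Sample $z_0'\sim q$. Replace $z_0$ by $z_0'$ with probability $\min\{1,W_\beta(z_0')/W_\beta(z_0)\}$.
4. Select $k<T$ with probability proportional to $\mu_\beta(z_k)/N(z_k)$, and return the position of $z_k$.

The constant $\mathcal Z_\beta$ cancels. Each of the two orbits is needed only at indices $|k|<T$, so an iteration applies $f$ or $f^{-1}$ at most $4T$ times. Denote the resulting kernel by $K_\beta$. The following is the usual bound for independence samplers (Mengersen and Tweedie, 1996; Thin et al., 2021).

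**Proposition 1 (Bounded orbit weights).** *The kernel $K_\beta$ is reversible with respect to $p_\beta$, and $\int qW_\beta=1$. If $W_\beta\le C$ everywhere, then $K_\beta(x,\cdot)\ge p_\beta(\cdot)/C$ for every $x$. Hence the spectral gap is at least $1/C$, and*
$$
\sup_x\|K_\beta^t(x,\cdot)-p_\beta\|_{\rm TV}\le(1-1/C)^t .
$$

*Proof.* See Appendix A.1.

The problem is thus to find an optimizer whose orbit weights stay bounded while the target concentrates.

## 3 Heavy-ball orbital kernel

### 3.1 Derivation of the optimizer

At inverse temperature $\beta$, the target fills a tube of radius $\beta^{-1/2}$ around the minimizers. An optimizer that contracts one direction faster than another flattens its iterates, and they miss most of this tube. We therefore look for a map that contracts all transversal directions at the same rate.

**Assumption A.** The potential $U$ is smooth and tends to infinity at infinity. We normalize $\min U=0$. The set $M$ of global minimizers is a finite disjoint union of compact connected smooth manifolds $M_i$ without boundary, and $\ker\nabla^2U(y)=T_yM$ for $y\in M$. The density $q$ is continuous, positive and bounded, and $e^{-H}/q^2$ is bounded.

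The components may be points and may have different dimensions. Nothing is assumed about saddles or other local minima. If $U$ grows at least linearly, $q$ can be a multivariate Cauchy density.

Consider momentum descent with a friction matrix $D(x)$:
$$
f(x,v)=(x+v',\,v'),\qquad v'=D(x)v-h\nabla U(x). \tag{3}
$$
Its inverse is explicit, since $x=x'-v'$, and its Jacobian is $J_1(x,v)=\det D(x)$.

Fix $0<\rho<1$. For $D=\rho^2I$, the map (3) is the heavy-ball method. In a direction where $h\nabla^2U$ has eigenvalue $a$, both roots of its linearization have modulus $\rho$ whenever
$$
(1-\rho)^2<a<(1+\rho)^2 . \tag{4}
$$
This classical property (Polyak, 1964) provides the common rate that we need.

In a flat direction, however, the velocity contracts by $\rho^2$, which is too fast. We correct this by halving the friction there. Choose a smooth $\phi:\mathbb R\to[\rho^2,\rho]$ with $\phi(0)=\rho$ and $\phi(a)=\rho^2$ for $a\ge(1-\rho)^2$, and set
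$$
D(x)=\phi\big(h\nabla^2U(x)\big). \tag{5}
$$

**Theorem 1 (Uniform mixing at every temperature).** *Let Assumption A hold, and let every nonzero eigenvalue of $h\nabla^2U$ on $M$ satisfy (4). Define $f$ by (3) and (5). If $M$ is finite, one may instead take $D=\rho^2I$. There is a constant $C$ such that*
$$
\sup_{z_0}W_\beta(z_0)\le C\qquad\text{for all }T\ge1\text{ and all }1\le\beta\le\rho^{-T}.
$$
*Consequently, with $T=1+\lceil\log\beta/\log(1/\rho)\rceil$, Algorithm 1 has spectral gap at least $1/C$ for every $\beta\ge1$. From every starting point, it reaches total variation error $\varepsilon$ within $\lceil C\log(1/\varepsilon)\rceil$ iterations.*

*Proof.* See Appendices A.2 and A.3.

The proof splits the bound into two terms. The first depends only on the parameters and on $U$ and $q$ near $M$. The second vanishes exponentially as $\beta\to\infty$. Thus, the barrier heights do not enter the low-temperature bound.

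The orbit itself does not depend on $\beta$. One orbit therefore gives unbiased estimates $\mathcal Z_\beta W_\beta(z_0)$ of all the constants $\mathcal Z_\beta$ with $1\le\beta\le\rho^{-T}$, each with relative variance at most $C$. Rotskoff and Vanden-Eijnden (2019) argued for low variance in the limit of vanishing friction. Here the friction and step size are fixed, and no ergodicity is assumed.

### 3.2 Which optimizers can be used

Call a matrix *conformal* if it is diagonalizable over $\mathbb C$ and all its eigenvalues have the same modulus. For an optimizer without momentum, read $z=x$ and $H=U$ in Algorithm 1.

**Theorem 2 (Conformality criterion).** *Let Assumption A hold with $M$ finite and $|M|\ge2$. Let $f$ be any smooth diffeomorphism that fixes each global minimizer of $H$, with derivative of spectral radius less than one there.*

1. *If all these derivatives are conformal, then some $T=O(1+\log\beta)$ keeps the spectral gap of $K_\beta$ bounded below for $\beta\ge1$.*
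2. *If one of them is not conformal, then the spectral gap tends to zero as $\beta\to\infty$, for every choice of $T=T(\beta)$.*

*Proof.* See Appendix A.4.

Suppose that the eigenvalues $a$ of $h\nabla^2U$ at a minimizer lie in $(0,1)$ and are not all equal. Gradient descent has multipliers $1-a$. Nesterov's method with momentum $\lambda$ has $2\times2$ blocks of determinant $\lambda(1-a)$. Neither is conformal. Fast convergence of the optimizer is therefore not sufficient.

### 3.3 Practical algorithm

Suppose that the nonzero eigenvalues of $\nabla^2U$ on $M$ lie in $[L/\kappa,L]$. Then we can take
$$
h=1/L,\qquad \rho=1-\frac1{2\sqrt\kappa},\qquad T=1+\lceil2\sqrt\kappa\log\beta\rceil .
$$
This orbit length is of the same order as accelerated optimization to accuracy $1/\beta$.

For finite $M$, only values and gradients are needed. The positions then follow the same recursion as the damped leapfrog of Neklyudov and Welling. For manifolds of minima, each step also uses a Hessian. The algorithm is never given the location, number or dimensions of the components.

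The parameters need not be known either. At each iteration, draw $(h,\rho)$ from a fixed law that charges every rational pair in $(0,\infty)\times(0,1)$ and has $\mathbb E(1-\rho)^{-1}<\infty$. Every pair gives an exact kernel, and some pair satisfies (4). The mixture has a gap bounded below uniformly in $\beta$, at expected cost $O(1+\log\beta)$.

## 4 Nested orbital kernel

A single contraction rate cannot follow a degenerate minimum. For $U=x_1^2+x_2^4$, the two widths are $\beta^{-1/2}$ and $\beta^{-1/4}$. For $U=x_1^2x_2^2$ on a square, the mass spreads over order $\log\beta$ rectangles of different shapes. This suggests contracting each coordinate separately, after straightening the valleys of $U$.

We work on $Q=(0,1)^d$, with $Z_\beta=\int_Qe^{-\beta U}$. Costs are counted in the real-number model. An *operation* is an arithmetic operation, a comparison, an exponential or logarithm, a uniform random draw, or the computation of the real roots of a univariate polynomial.

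### 4.1 Derivation of the orbits

Cut every line parallel to the first axis into pieces on which $U$ is monotone. On each piece, replace $x_1$ by its distance $s_1$ from the end where $U$ is lowest. This is a line search followed by a shift, and it preserves volume. Next, hold $s_1$ fixed and do the same along the second axis. Continue through all $d$ axes.

A later step can destroy the monotonicity created by an earlier one. The key observation is that integrating out the later coordinate restores it.

A *chart* is a semialgebraic map $\tau:\Omega_\tau\to Q$ with $\Omega_\tau\subset Q$. Given finite families $\mathcal C_i$ of charts and a Borel function $F\ge0$, write
$$
F_i(s)=\sum_{\tau\in\mathcal C_i:\ s\in\Omega_\tau}F(\tau(s)).
$$

**Proposition 2 (Nested line searches).** *Let $U$ be a polynomial of degree at most $m$ in each variable, where $m\ge2$. There are families $\mathcal C_0=\{\mathrm{id}\},\mathcal C_1,\dots,\mathcal C_d$, depending only on $U$, such that for each $i\ge1$:*

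1. *$\int_0^1F_i\,ds_i=\int_0^1F_{i-1}\,ds_i$ for every $F$ and every value of the other coordinates.*
2. *If $F=e^{-\beta U}$ with $\beta\ge0$, then $F_i$ is nonincreasing in $s_i$.*
3. *The number of charts, and the cost of constructing and evaluating them, are at most $m^{C_d}$, where $C_d$ depends only on $d$.*

*Proof.* See Appendix A.5.

Divide $(0,1)$ into the cells
$$
A_k=(\rho^{k+1},\rho^k)\quad(0\le k\le T-2),\qquad A_{T-1}=(0,\rho^{T-1}).
$$
Such geometric partitions are a standard tool for monotone densities (Birgé, 1987). Mapping each cell affinely onto the next, and the last onto the first, gives a map of period $T$. Except on the last two cells, it is multiplication by $\rho$.

Applying this map to each coordinate separately, and cycling through the charts of $\mathcal C_d$, gives $d+1$ commuting periodic maps. Their joint orbits are indexed by an offset $u\in Q$. For $k\in\{0,\dots,T-1\}^d$, let $s^k(u)$ be the point at relative position $u$ in the box $A_{k_1}\times\dots\times A_{k_d}$. The orbit consists of the points and weights
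$$
x_{\tau,k}=\tau(s^k(u)),\qquad \omega_{\tau,k}=e^{-\beta U(x_{\tau,k})}\prod_{i=1}^d|A_{k_i}| ,
$$
where pairs with $s^k(u)\notin\Omega_\tau$ are omitted. As in (1), each weight is proportional to a density times a Jacobian. Let $\widehat Z_\beta(u)=\sum_{\tau,k}\omega_{\tau,k}$.

**Theorem 3 (Every orbit has nearly the same weight).** *Let $U$ be as in Proposition 2, with $0\le U\le1$ on $Q$. Let $\beta_*\ge2$ and $0<\varepsilon\le1/3$. One can choose $\rho$ and $T$ so that each orbit has at most $m^{C_d}\big(\varepsilon^{-1}\log(\beta_*/\varepsilon)\big)^d$ points, and*
$$
(1-\varepsilon)Z_\beta\le\widehat Z_\beta(u)\le(1+\varepsilon)Z_\beta
\qquad\text{for every }u\in Q\text{ and every }0\le\beta\le\beta_* .
$$

*Proof.* See Appendix A.6.

The bound is uniform in the coefficients of $U$. It is unaffected by merging minima, crossing valleys, or a narrow well that competes with a wide one. Cao and Vanden-Eijnden (2022) obtain orbits of equal weight for one given target by solving a Poisson equation. Here a single finite construction serves all temperatures.

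### 4.2 Sampling algorithm

Since the bound holds for every orbit, one orbit supplies a rejection envelope for all the others.

**Algorithm 2** (exact sampling).

1. Take $\varepsilon=1/3$ and $\beta_*=\beta$. Compute $\overline Z=2\widehat Z_\beta(u_0)$ at any fixed $u_0\in Q$.
2. Sample $u$ uniformly and accept it with probability $\widehat Z_\beta(u)/\overline Z$. Repeat until acceptance.
3. Return $x_{\tau,k}$ with probability $\omega_{\tau,k}/\widehat Z_\beta(u)$.

**Corollary 1 (Sampling without nondegeneracy).** *Let $\beta\ge2$, and consider $p_\beta$ on $Q$.*

1. *For $U$ as in Theorem 3, Algorithm 2 returns an exact sample in at most $m^{C_d}\log^d\beta$ expected operations.*
2. *If $U$ is real-analytic near $[0,1]^d$, an exact sample takes $O_U(\log^{C_d}\beta)$ expected operations and evaluations of $U$. The algorithm is given a bound on $|U|$ and the constants in (9).*
3. *Suppose that $U\in C^\ell([0,1]^d)$, $\ell\ge1$, has all derivatives of orders $0,\dots,\ell$ bounded by one. With $O(n)$ evaluations and $O(n\log^d\beta)$ expected operations, one can sample a density $\widetilde p$ satisfying*
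$$
\|\log(\widetilde p/p_\beta)\|_\infty=O(\beta n^{-\ell/d}).
$$
*An exact sample takes $O(\beta^{d/\ell}\log^d\beta)$ expected operations and evaluations. These constants depend only on $d$ and $\ell$.*

*Proof.* See Appendix A.7.

The minimax error of global optimization over $C^\ell$ is of order $n^{-\ell/d}$ (Novak, 1988). Thus, up to the logarithm, exact sampling costs no more than optimization to accuracy $1/\beta$. Holzmüller and Bach (2023) showed that this rate is attainable for sampling when computation is unrestricted, and asked whether an efficient algorithm attains it. Part 3 does so in nearly linear time.

## 5 Conclusion

We have shown that, in fixed dimension, orbits let a sampler match the dependence on precision of an optimizer, up to logarithms. For nondegenerate minima and manifolds of minima, momentum descent suffices because it can contract all transversal directions equally. For singular minima, nested line searches take its place.

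The second construction relies on quantifier elimination and is a complexity result rather than a practical method. It remains open whether a simple local optimizer can handle singular minima, and for which landscapes the constants can be made polynomial in the dimension.

## References

- Au, K. X., Graham, M. M., and Thiery, A. H. (2023). Manifold lifting: scaling Markov chain Monte Carlo to the vanishing noise regime. *JRSS B* 85.
- Basu, S., Pollack, R., and Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*. Springer.
- Beskos, A., Roberts, G., Thiery, A., and Pillai, N. (2018). Asymptotic analysis of the random walk Metropolis algorithm on ridged densities. *Ann. Appl. Probab.* 28.
- Birgé, L. (1987). On the risk of histograms for estimating decreasing densities. *Ann. Statist.* 15.
- Cao, Y. and Vanden-Eijnden, E. (2022). Learning optimal flows for non-equilibrium importance sampling. *NeurIPS*.
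- Collins, G. E. (1975). Quantifier elimination for real closed fields by cylindrical algebraic decomposition. *LNCS* 33.
- van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.
- Han, R., Iyer, G., and Slepčev, D. (2025). Polynomial complexity sampling from multimodal distributions using sequential Monte Carlo. arXiv preprint.
- Hartman, P. (1960). On local homeomorphisms of Euclidean spaces. *Bol. Soc. Mat. Mexicana* 5.
- Holley, R., Kusuoka, S., and Stroock, D. (1989). Asymptotics of the spectral gap with applications to the theory of simulated annealing. *J. Funct. Anal.* 83.
- Holzmüller, D. and Bach, F. (2023). Convergence rates for non-log-concave sampling and log-partition estimation. arXiv:2303.03237.
- Mengersen, K. L. and Tweedie, R. L. (1996). Rates of convergence of the Hastings and Metropolis algorithms. *Ann. Statist.* 24.
- Neal, R. M. (2011). MCMC using Hamiltonian dynamics. arXiv:1206.1901.
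- Neklyudov, K. and Welling, M. (2020). Orbital MCMC. arXiv:2010.08047.
- Novak, E. (1988). *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer.
- Polyak, B. T. (1964). Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* 4.
- Rotskoff, G. M. and Vanden-Eijnden, E. (2019). Dynamical computation of the density of states and Bayes factors using nonequilibrium importance sampling. *Phys. Rev. Lett.* 122.
- Son, S. (2026a). Rapid convergence of tempering chains to multimodal Gibbs measures. arXiv:2604.04823.
- Son, S. (2026b). Rapid convergence of Langevin AIS for multimodal distributions on $\mathbb R^d$. arXiv:2610.24567.
- Thin, A., Janati, Y., Le Corff, S., Ollion, C., Doucet, A., Durmus, A., Moulines, É., and Robert, C. (2021). NEO: Non equilibrium sampling on the orbit of a deterministic transform. arXiv:2103.10943.
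- Tjelmeland, H. and Hegstad, B. K. (2001). Mode jumping proposals in MCMC. *Scand. J. Statist.* 28.
- Trefethen, L. N. (2013). *Approximation Theory and Approximation Practice*. SIAM.
- Vishwanath, S. and Tak, H. (2024). Repelling-attracting Hamiltonian Monte Carlo. arXiv:2403.04607.
- Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

## A Proofs

In A.2–A.4, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $\beta$, $T$, the point, or the index along an orbit. In A.5–A.7, the constant $C_d$ may increase from line to line.

### A.1 Bounded orbit weights

Let $x\sim p_\beta$. After step 2, a change of variables shows that $(z_0,j)$ has density
$$
\mu_\beta(z_j)\frac{q_j(z_j)}{N(z_j)}J_j(z_0)=q(z_0)\frac{\mu_\beta(z_j)}{N(z_j)} .
$$
Hence $z_0$ has density $qW_\beta$, and step 4 samples the conditional law of $x$ given $z_0$. In other words, step 4 is the adjoint of steps 1–2. Step 3 is a Metropolis kernel reversible for $qW_\beta$. Their composition is therefore reversible for $p_\beta$.

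If $W_\beta\le C$, then step 3 moves from any $z_0$ to $z_0'$ with density at least $q(z_0')W_\beta(z_0')/C$. Applying step 4 gives $K_\beta(x,\cdot)\ge p_\beta/C$. Thus $K_\beta$ is a mixture of an independent draw from $p_\beta$, with probability $1/C$, and a $p_\beta$-invariant kernel. Both conclusions follow. ∎

### A.2 Contraction near the minimizers

**Lemma 1.** *Under the assumptions of Theorem 1, let $c=2d-\dim M_i$. Near $M_i\times\{0\}$ there is a continuous function $R$, comparable to the distance from this set, such that*
$$
R(f(z))=\rho R(z)\big(1+O(R(z))\big),\qquad J_1(z)=\rho^c\big(1+O(R(z))\big). \tag{6}
$$

*Proof.* Near $M_i$, the nearest point $y=\pi(x)\in M_i$ is a smooth function of $x$. Put $w=x-y$ and $A=h\nabla^2U(y)$. Let $P$ be the orthogonal projection onto the range of $A$, which is the normal space at $y$. Define
$$
E(x,v)=w^\top Aw+w^\top\big((1-\rho^2)I-A\big)v+\rho^2|v|^2 .
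$$

Work in an orthonormal eigenbasis of $A$. A direction with eigenvalue $a>0$ contributes $aw^2+(1-\rho^2-a)wv+\rho^2v^2$. The discriminant of this form is
$$
\big(a-(1-\rho)^2\big)\big(a-(1+\rho)^2\big)<0 .
$$
A direction with $a=0$ has $w=0$ and contributes $\rho^2v^2$. Since $M_i$ is compact and $A$ has constant rank on it, $E\asymp\delta^2$, where $\delta=|w|+|v|$.

Consider the linearized update
$$
\bar v=D(y)v-Aw,\qquad \bar w=w+P\bar v .
$$
For fixed $A$, it multiplies $E$ by exactly $\rho^2$. In a direction with $a=0$, this follows from $\bar v=\rho v$. For $a>0$, put $w_-=w-v$ and $b=1+\rho^2-a$. The contribution to $E$ is then $w^2-bww_-+\rho^2w_-^2$, and the update replaces $(w,w_-)$ by $(\bar w,w)$ with $\bar w=bw-\rho^2w_-$. Substitution gives
$$
\bar w^2-b\bar ww+\rho^2w^2=\rho^2\big(w^2-bww_-+\rho^2w_-^2\big).
$$

For the true update, Taylor's formula gives $v'=\bar v+O(\delta^2)$. The derivative of $\pi$ at $y$ is $I-P$, so $w'=\bar w+O(\delta^2)$ and $A'=A+O(\delta)$. Hence $E(f(z))=\rho^2E(z)+O(\delta^3)$, and $R=\sqrt E$ satisfies the first estimate.

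Finally, $D(y)$ has eigenvalue $\rho$ on the tangent space and $\rho^2$ on the normal space. Thus $\det D(y)=\rho^c$, and the second estimate follows from the smoothness of $D$. ∎

### A.3 Uniform mixing

**Iterating the local estimates.** Choose a small $r>0$, and let $B_i=\{R\le r\}$ be the corresponding neighbourhood of $M_i\times\{0\}$. The maps $f^{\pm1}$ are locally Lipschitz and fix $M\times\{0\}$ pointwise. We can therefore choose $r$ so that the $B_i$ are disjoint, $H\asymp R^2$ on them, and
$$
\rho^2R(z)\le R(f(z))\le\sqrt\rho\,R(z)\qquad\text{on }B_i\cup f^{-1}(B_i).
$$
An orbit that enters $B_i$ stays there, and its values of $R$ sum to at most $r/(1-\sqrt\rho)$. For small $r$, the products of the error factors in (6) are thus bounded above and below. This gives
$$
R(f^j(z))\asymp\rho^jR(z),\qquad J_j(z)\asymp\rho^{cj}\qquad(z\in B_i,\ j\ge0). \tag{7}
$$

**A lower bound on $N$.** Fix $z\in B_i$. Let $j\le T-1$ be the largest index with $f^{-j}(z)\in B_i$. If $j<T-1$, then $R(f^{-j-1}(z))>r$, so $R(f^{-j}(z))\ge\rho^2r$. In that case (7) gives $\rho^j\lesssim R(z)$. Whether or not $j=T-1$, we get $\rho^j\lesssim R(z)+\rho^T$. Since $q$ is bounded below on $B_i$,
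$$
N(z)\ge q_j(z)\gtrsim\rho^{-cj}\gtrsim\big(R(z)+\rho^T\big)^{-c}.
$$

**Points near the minimizers.** The tube $\{R\le r/\sqrt\beta\}$ has volume $\asymp\beta^{-c/2}$, and $\beta H\lesssim1$ on it. Hence $\mathcal Z_\beta\gtrsim\beta^{-c/2}$. For $z_k\in B_i$, put $t_k=\sqrt\beta R(z_k)$. For some $\alpha>0$,
$$
\frac{\mu_\beta(z_k)}{N(z_k)}
\lesssim e^{-\alpha t_k^2}\big(t_k+\sqrt\beta\rho^T\big)^c
\lesssim\min\{t_k,1/t_k\}+\rho^{T/2}.
$$
Here we used $\beta\le\rho^{-T}$ and $c\ge1$.

An orbit visits at most one $B_i$, and there $t_{k+1}\le\sqrt\rho\,t_k$. The terms $\min\{t_k,1/t_k\}$ therefore sum to at most $2/(1-\sqrt\rho)$. The remaining terms sum to at most $T\rho^{T/2}\lesssim1$. So these points contribute $O(1)$ to $W_\beta$.

**All other points.** Outside $\bigcup_iB_i$, we have $H\ge\eta$ for some $\eta>0$. Since $\mathcal Z_\beta\gtrsim\beta^{-d}$, Assumption A gives
$$
\mu_\beta(z)\lesssim\beta^de^{-(\beta-1)\eta}q(z)^2 . \tag{8}
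$$
It remains to bound $\sum_{k<T}q(z_k)^2/N(z_k)$.

Let $\bar q=\sup q$. For $l\ge0$, group the indices $0\le k<T$ with $2^{-l-1}\bar q<q(z_k)\le2^{-l}\bar q$. Let $k_l$ be the first index in a nonempty group. Because $J_1\le\rho^d$ everywhere, each $k$ in that group satisfies
$$
N(z_k)\ge q_{k-k_l}(z_k)\ge2^{-l-1}\bar q\,\rho^{-d(k-k_l)} .
$$
The group thus contributes at most $2^{1-l}\bar q/(1-\rho^d)$, which is summable in $l$.

Altogether, $W_\beta\lesssim1+\beta^de^{-(\beta-1)\eta}\lesssim1$. Proposition 1 completes the proof of Theorem 1. ∎

### A.4 Conformality criterion

Let $n$ be the dimension of $z$.

**Sufficiency.** Suppose that the derivative $L$ at a minimizer $z_*$ is conformal, with modulus $\rho$. Then $|\det L|=\rho^n$, and some Euclidean norm satisfies $\|Lw\|=\rho\|w\|$. Hence (6) holds with $R(z)=\|z-z_*\|$ and $c=n$.

Choose $T$ as in Theorem 1, using the largest of the moduli. The points near the minimizers contribute $O(1)$, exactly as in A.3. By (8) and $N\ge q$, the other points contribute $O(T\beta^de^{-(\beta-1)\eta})=O(1)$. Proposition 1 applies.

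**Necessity.** Suppose that $L$ is not conformal, and let $\rho$ be its spectral radius. The real and imaginary parts of the eigenvectors with eigenvalues of modulus $\rho$ span a proper subspace $V$.

Let $b$ be the largest size of a Jordan block of modulus $\rho$. For almost every $w$, the Jordan form gives
$$
|L^kw|\ge c(w)k^{b-1}\rho^k,\qquad \operatorname{dist}(L^kw,V)=o(k^{b-1}\rho^k)
$$
for large $k$, with $c(w)>0$. Thus, for every $\varepsilon>0$, the sequence $L^kw$ eventually stays in the cone
$$
\Gamma_\varepsilon=\{w:\operatorname{dist}(w,V)\le\varepsilon|w|\}.
$$

We use the theorem of Hartman (1960): near a fixed point whose derivative has spectral radius less than one, a $C^2$ diffeomorphism is $C^1$-conjugate to that derivative. Let $\psi$ be this conjugacy, so that $\psi(z_*)=0$ and $\psi\circ f=L\psi$. Let $\mathcal B$ be the basin of $z_*$.

For almost every $z_0\in\mathcal B$, only finitely many forward iterates lie outside $\psi^{-1}(\Gamma_\varepsilon)$, and none of them equals $z_*$. Hence there are a ball $O$ around $z_*$ and a set $G\subset\mathcal B$ with $q(\mathcal B\setminus G)\le\varepsilon$, such that forward orbits from $G$ meet $O$ only inside $\psi^{-1}(\Gamma_\varepsilon)$.

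By A.1, a point $z\sim\mu_\beta$ is a forward iterate of its orbit's starting point, which has density $qW_\beta$. Therefore, for every $T$,
$$
\int_GqW_\beta\le\mu_\beta(\mathcal B\setminus O)+\mu_\beta\big(O\cap\psi^{-1}(\Gamma_\varepsilon)\big).
$$
The first term tends to zero, because the other minimizers have neighbourhoods disjoint from $\mathcal B$. By Laplace's method, the law of $\sqrt\beta\,\psi(z)$ given $z\in O$ converges to a nondegenerate Gaussian. So the upper limit of the second term is at most the Gaussian measure $g(\varepsilon)$ of $\Gamma_\varepsilon$, and $g(\varepsilon)\to0$ as $\varepsilon\to0$.

In stationarity, step 3 accepts an orbit in $\mathcal B$ with probability
$$
\iint q(z)q(z')\min\{W_\beta(z),W_\beta(z')\}\mathbf 1_{\mathcal B}(z')\,dz\,dz'
\le q(\mathcal B\setminus G)+\int_GqW_\beta .
$$
Its upper limit is at most $\varepsilon+g(\varepsilon)$ for every $\varepsilon$, so it tends to zero.

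Let $S$ be a small ball around the position of $z_*$. Under $\mu_\beta$, the events $\{x\in S\}$ and $\{z\in\mathcal B\}$ differ by probability $o(1)$. Moving along an orbit does not change membership in $\mathcal B$. Hence the stationary flow from $S^c$ to $S$ tends to zero.

Since there are at least two minimizers and all are nondegenerate, $p_\beta(S)$ has a limit in $(0,1)$. The spectral gap is at most this flow divided by $p_\beta(S)p_\beta(S^c)$, so it tends to zero. ∎

### A.5 Nested line searches

We use two standard facts.

* **Monotonicity.** At all but finitely many points of its domain, a semialgebraic function of one variable is locally defined, continuous, and either constant or strictly monotone (van den Dries, 1998, Chapter 3).
* **Cylindrical decomposition.** Given finitely many semialgebraic sets in $\mathbb R^d$, one can partition the space into cells so that each set is a union of cells. Each cell is a graph, or a band $\{(y,t):y\in Y,\ a(y)<t<b(y)\}$, over a cell $Y\subset\mathbb R^{d-1}$. For a fixed number of variables, computing quantifier-free descriptions of the cells takes polynomially many operations in the length and degrees of the input. The same holds for eliminating quantifiers (Collins, 1975; Basu et al., 2006, Chapter 11).

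Suppose that $\mathcal C_{i-1}$ has been constructed, and fix $\tau\in\mathcal C_{i-1}$. Write a point as $(y,t)$, where $t$ is the $i$-th coordinate. Let $S_+$, $S_-$ and $S_0$ be the sets where $t\mapsto U(\tau(y,t))$ is locally defined and is, respectively, strictly increasing, strictly decreasing or constant. These sets are disjoint and semialgebraic. Take a cylindrical decomposition adapted to them, with $t$ as the last variable.

For each band contained in one of the three sets, define a new chart on $\{y\in Y,\ 0<t<b(y)-a(y)\}$ by
$$
\tau'(y,t)=
\begin{cases}
\tau(y,a(y)+t),&\text{if the band lies in }S_+\cup S_0,\\
\tau(y,b(y)-t),&\text{if the band lies in }S_- .
\end{cases}
$$
Let $\mathcal C_i$ consist of all these charts.

For every fixed $y$, the selected bands cover the section of $\Omega_\tau$ except for finitely many points. Translations and reflections preserve length, which proves part 1.

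Each section of a new domain is empty or an interval starting at zero, and $U\circ\tau'$ is nondecreasing along it. So $e^{-\beta U\circ\tau'}$, extended by zero, is nonincreasing in $t$. This proves part 2.

For part 3, the three sets are defined from the graph of $\tau$ by formulas in $O(d)$ variables. So are the graphs of the new charts and of their coordinates, given the cells. Each stage therefore increases the number of charts, their description lengths and their degrees polynomially, at polynomial cost. There are $d$ stages, so all these quantities are at most $m^{C_d}$.

To evaluate a coordinate of a chart, substitute the argument into a quantifier-free description of its graph. The value is the unique solution of the resulting formula in one variable. It must be a root of one of the nonzero polynomials in that formula, since otherwise the formula would hold on an interval. We compute these roots and test each one. ∎

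### A.6 Weight of a nested orbit

**One dimension.** Let $G\ge0$ be bounded and nonincreasing on $(0,1)$, and choose any $t_k\in A_k$. For $k\le T-3$, we have $|A_{k+1}|=\rho|A_k|$, and therefore
$$
|A_k|G(t_k)\le\rho^{-1}\int_{A_{k+1}}G,\qquad |A_{k+1}|G(t_{k+1})\ge\rho\int_{A_k}G .
$$
The last two cells have total length $\rho^{T-2}$. Summing gives
$$
\rho\int_0^1G-\rho^{T-2}\sup G\ \le\ \sum_k|A_k|G(t_k)\ \le\ \rho^{-1}\int_0^1G+\rho^{T-2}\sup G .
$$

**Induction over the coordinates.** Fix $u$ and put $F=e^{-\beta U}$. Let $\mathsf I_i$ denote integration in $s_i$, and let $\mathsf S_i$ denote the weighted sum above at relative position $u_i$. These operators are averages, and those acting on different coordinates commute. Define
$$
a_i=\mathsf S_1\cdots\mathsf S_i\,\mathsf I_{i+1}\cdots\mathsf I_d\,F_i ,
$$
so that $a_0=Z_\beta$ and $a_d=\widehat Z_\beta(u)$.

Let $B\le m^{C_d}$ bound the size of each family, and put $\Delta=\rho^{T-2}B\sup F$. By part 2 of Proposition 2, the one-dimensional bound applies to $F_i$ in $s_i$. By part 1, $\mathsf I_iF_i=\mathsf I_iF_{i-1}$. Hence
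$$
\rho\,a_{i-1}-\Delta\le a_i\le\rho^{-1}a_{i-1}+\Delta .
$$
Iterating, we obtain
$$
\rho^dZ_\beta-d\Delta\le\widehat Z_\beta(u)\le\rho^{-d}(Z_\beta+d\Delta).
$$

**Choice of parameters.** Markov's inequality for polynomials gives $|\partial_iU|\le m^2$ on $Q$. On a subcube of side $(dm^2\beta_*)^{-1}$ whose closure contains a minimizer, $U$ exceeds its minimum by at most $1/\beta_*$. Thus, for $0\le\beta\le\beta_*$,
$$
Z_\beta\ge e^{-1}(dm^2\beta_*)^{-d}\sup F .
$$
Take
$$
\rho=e^{-\varepsilon/(2d)},\qquad
T=2+\Big\lceil\frac{2d}{\varepsilon}\log\frac{4edB(dm^2\beta_*)^d}{\varepsilon}\Big\rceil .
$$
Then $d\Delta\le\varepsilon Z_\beta/4$. For $\varepsilon\le1/3$, we have $e^{-\varepsilon/2}-\varepsilon/4\ge1-\varepsilon$ and $e^{\varepsilon/2}(1+\varepsilon/4)\le1+\varepsilon$. An orbit has at most $BT^d$ points, which proves Theorem 3. ∎

### A.7 Exact sampling

**Polynomials.** For uniform $u$, each $s^k(u)$ is uniform in its box. Part 1 of Proposition 2 then gives, for every Borel $\varphi\ge0$,
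$$
\int_Q\sum_{\tau,k}\omega_{\tau,k}\,\varphi(x_{\tau,k})\,du=\int_Q\varphi\,e^{-\beta U}.
$$
Theorem 3 gives $\widehat Z_\beta(u)\le\frac43Z_\beta\le\overline Z\le\frac83Z_\beta$. One trial of Algorithm 2 therefore produces the subprobability density $e^{-\beta U}/\overline Z$. The output is exact, and each trial succeeds with probability at least $3/8$. Since a polynomial can be shifted and rescaled, the same holds for any polynomial with a known bound on $Q$, with $\beta$ rescaled accordingly.

**Analytic potentials.** Let $\widetilde U$ be the tensor Chebyshev interpolant of degree $m$ in each variable. There are constants $A$ and $\theta<1$, depending on $U$, such that
$$
\|U-\widetilde U\|_\infty\le A\theta^m . \tag{9}
$$
This follows from geometric convergence for analytic functions and the logarithmic bound on the Lebesgue constant, applied one variable at a time (Trefethen, 2013, Theorems 8.2 and 15.2).

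Choose $m=O_U(\log\beta)$ so that the error is at most $1/\beta$. Sample $x$ from the density proportional to $e^{-\beta\widetilde U}$, and accept it with probability
$$
e^{-\beta(U(x)-\widetilde U(x))-1}\in[e^{-2},1]. \tag{10}
$$
The accepted point has law $p_\beta$, and the cost follows from the polynomial case.

**Smooth potentials.** We may assume that $n^{1/d}$ is an integer. Divide $Q$ into $n$ equal cubes, and interpolate $U$ on each one at a fixed tensor grid with $\ell$ nodes per axis. This interpolation has bounded norm and reproduces polynomials of total degree less than $\ell$. By Taylor's formula, the resulting piecewise polynomial satisfies $\|U-\widetilde U\|_\infty=O(n^{-\ell/d})$.

Rescale each cube to $Q$ and compute its envelope $\overline Z_j$. This costs $O(n\log^d\beta)$ operations in total. Select a cube with probability proportional to $\overline Z_j$ and run one trial of Algorithm 2 there. On rejection, select a cube again.

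Each trial succeeds with probability at least $3/8$, and the output has density $\widetilde p\propto e^{-\beta\widetilde U}$. Hence
$$
\|\log(\widetilde p/p_\beta)\|_\infty\le2\beta\|U-\widetilde U\|_\infty=O(\beta n^{-\ell/d}).
$$
Finally, taking $n$ to be a sufficiently large multiple of $\beta^{d/\ell}$ and applying (10) gives exact samples. ∎
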